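# Backstepping Gains Without the Kernel: Near-Linear Algorithms and Neural Operators for Classes of 1-D PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A backstepping gain is the trace of a kernel of two variables. We show that it can be computed without that kernel for three classes of one-dimensional plants:

- hyperbolic PIDEs with a separable integral term of fixed rank;
- scalar and coupled reaction-diffusion equations with constant, distinct diffusivities;
- $n+m$ hyperbolic systems with nonvanishing variable speeds, the actuated speeds being distinct.

From $O(N)$ measurements of coefficients with $r$ bounded derivatives ($r+1$ for speeds), we obtain the gain in $O(N\log^3N)$ operations with error $O(N^{-r}\sqrt{\log N})$. The error is uniform for continuous gains and is measured in $L^1$ for discontinuous ones. The algorithm yields explicit ReLU neural operators of accuracy $\epsilon$ and size $\epsilon^{-1/r}$, up to logarithms, which are stabilizing for small $\epsilon$. For the hyperbolic classes, this exponent is optimal among deterministic methods using linear measurements. For $2\times2$ systems with the speeds among the inputs, every full-kernel DeepONet needs at least order $\epsilon^{-2/r}$ trunk functions, so the gain-only approach is quadratically cheaper.

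**Keywords:** PDE backstepping, neural operators, gain approximation, fast algorithms, complexity lower bounds

## 1 Introduction

### 1.1 The cost of a backstepping gain

Backstepping rests on a transformation
$$w(x,t)=u(x,t)-\int_0^xK(x,\xi)u(\xi,t)\,d\xi,$$
whose kernel solves a PDE on $\mathcal T=\{0\le\xi\le x\le1\}$. Neural operators were introduced in [2, 3] to avoid solving this PDE anew for every plant. Vazquez and Krstic [1] then showed that stability requires only an approximation of the gain $K(1,\cdot)$.

Their paper raises three questions.

1. Must the two-dimensional kernel be computed in order to obtain the gain? Section 1.4 of [1] argues that it must.
2. Is a gain-only network really smaller than a full-kernel one? This is expected in [1], but not proved.
3. Can the approach handle coupled systems, whose gains jump at points that depend on the plant? This is left open in [1].

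### 1.2 Contribution of this work

For the classes below, we answer the first question in the negative and the third in the affirmative. Fix an integer $r\ge1$ and a bounded class of coefficients, and set
$$\epsilon_N=N^{-r}\sqrt{\log N}.$$
We compute the gain with error $O(\epsilon_N)$ from $O(N)$ inputs in $O(N\log^3N)$ operations. Merely writing down the kernel on the same grid takes order $N^2$. A ReLU network of size $O(N\log^6N)$ achieves the same accuracy.

| Plant | Regularity | Inputs | Error norm | Exponent proved optimal |
|---|---|---|---|---|
| PIDE, separable term of fixed rank | $W^{r,\infty}$ | point values | $L^\infty$ | yes |
| Scalar reaction-diffusion, Dirichlet | $W^{r-1,\infty}$ | cell averages | $L^\infty$ | yes |
| Scalar Neumann; coupled Dirichlet with constant distinct diffusivities | $W^{r,\infty}$ | point values | $L^\infty$ | no |
| $n+m$ hyperbolic, distinct actuated speeds | $W^{r,\infty}$, speeds $W^{r+1,\infty}$ | point values | $L^1$ ($L^\infty$ if $m=1$) | yes |

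On the second question, we prove two quadratic separations, up to logarithms.

- For $2\times2$ systems, an entire gain-only DeepONet has size $\epsilon^{-1/r}$. The trunk alone of any full-kernel DeepONet needs dimension $\epsilon^{-2/r}$.
- For Dirichlet reaction-diffusion with a Lipschitz coefficient, size $\epsilon^{-1/2}$ suffices. The full-kernel accuracy condition of [3] needs $\epsilon^{-1}$ measurements.

The mechanism is that, after rescaling $x$, the kernel equations are invariant under translation in $x$. The gain is therefore a snapshot of an impulse response. At each frequency this response is a product of transfer matrices, and all the required products can be combined by FFT.

Our constants depend on $r$, the number of equations and the coefficient bounds, and they may be large. Coupled designs contain free boundary data, of which we make one specific choice.

### 1.3 Comparison of approaches

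The size bound in [2, Proposition 1] is of order $(1/\epsilon)^{1/\epsilon}$. Recent designs [4, 5] extend neural gain approximation to new settings through continuity of the design map. Herrmann, Schwab and Zech [6, Theorem 3.7] prove algebraic rates for general holomorphic operators, with a loss in the input smoothness index. Holomorphy fails with respect to transport speeds, as formula (22) shows.

Power series methods [7, 8] approximate the whole kernel. Late lumping [9, 10] gives finite-dimensional approximations of the feedback, and [10] avoids the kernel by using modal data. For the PIDE without an integral term, the gain solves a convolution equation [2]. We know of no earlier bound of optimal order on the cost of the gains considered here.

Several of our tools are borrowed. The tree recursion is that of fast polynomial transforms [11], and fast products of transfer matrices underlie the nonlinear Fourier transform of [12]. Wave snapshots in smooth media can be computed quickly by other means [13]. The passage from circuits to networks uses [14], and limitations of linear decoders for transport problems appear in [15]. Our contributions are the reduction of backstepping gains to such a recursion, its error analysis at finite smoothness with jumps, and the resulting complexity bounds.

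### 1.4 Generating the training set

The algorithm produces each training gain at nearly the cost of reading the coefficients. The networks constructed here need no training set, since their weights are explicit and depend only on $N$ and the class.

### 1.5 Structure of this paper

Section 2 proves the main theorem for a normal form of the kernel equations. Sections 3, 4 and 5 apply it to PIDEs, reaction-diffusion equations and hyperbolic systems. Section 6 concludes.

A *circuit* consists of additions, multiplications and maxima of two real numbers, and may use fixed constants. Its size is the number of operations. The size of a ReLU network is its number of nonzero weights, with skip connections allowed. Constants $C$ and $c_0>0$ depend only on the class and may change from line to line.

## 2 A normal form for kernel equations

### 2.1 The normal form and its solution

Consider a vector $y=(y_+,y_-)$, with components indexed by finite sets $J_+$ and $J_-$, that satisfies
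$$\partial_\xi y+D(\xi)\partial_\tau y=A(\xi)y,\qquad \tau,\xi>0,\qquad D=\operatorname{diag}(d_j),\tag{1}$$
$$d_j(\xi)y_j(0,\xi)=b_j(\xi),\qquad y_+(\tau,0)=Qy_-(\tau,0).\tag{2}$$
Given a function $a$, put $\phi(\xi)=\int_0^\xi a$ and $\psi_j(\xi)=\int_0^\xi d_j$. We wish to compute the trace
$$k(\xi)=y\big(\phi(1)-\phi(\xi),\xi\big),\qquad 0\le\xi\le1.\tag{3}$$
For fixed $B,\delta>0$ we assume the following.

- **(H1)** The norms of $a,D$ in $W^{r+1,\infty}(0,\infty)$, of $A,b$ in $W^{r,\infty}(0,\infty)$, and of $Q$ are at most $B$. Both $A$ and $b$ vanish for $\xi\ge2$.
- **(H2)** We have $a\ge\delta$, and $d_j\le-\delta$ for $j\in J_-$. On a fixed subset of $J_+$, $d_j\equiv b_j\equiv0$. The remaining $d_j$, $j\in J_+$, are at least $\delta$ and differ pairwise by at least $\delta$ everywhere.

Integration along the $j$th characteristic is
$$(I_jF)(\tau,\xi)=\int_{\xi_j^*}^{\xi}F\big(\tau-\psi_j(\xi)+\psi_j(\zeta),\zeta\big)\,d\zeta,\tag{4}$$
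where $\xi_j^*=0$ on $J_+$ and $\xi_j^*=\infty$ on $J_-$. For vector $F$, let $(\mathcal IF)_j=I_jF_j$ on $J_-$, and
$$(\mathcal IF)_j=I_jF_j+\sum_{i\in J_-}Q_{ji}(I_iF_i)(\tau-\psi_j(\xi),0)\qquad\text{on }J_+.$$

Let $y^0$ be the solution of (1)–(2) with $A=0$, extended by zero to $\tau<0$. Equivalently, $y^0$ is $\mathcal I$ applied to $b(\xi)$ times the Dirac mass at $\tau=0$. We understand (1)–(2) as the equation
$$y=y^0+\mathcal I(Ay)\tag{5}$$
on $\mathbb R\times[0,\infty)$, and we use the norm $\|F\|_\gamma=\sup \mathrm e^{-\gamma(\tau+\delta\xi/2)}|F|$.

**Lemma 1.** *There is $\gamma_0>0$ such that, for $\gamma\ge\gamma_0$, the operator $\mathcal I$ is bounded by $C$ in this norm and $\mathcal IA$ is bounded by $1/2$. Equation (5) has a unique solution of finite norm. It vanishes for $\tau<0$, and $\|y^0\|_\gamma+\|y\|_\gamma\le C\|b\|_\infty$. These statements remain true if $A,b$ are only bounded Borel functions and each nonzero $d_j$ is perturbed by at most $\delta/4$.*

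*Proof.* On the path in (4), the value of $\tau+\delta\xi/2$ at $\zeta$ is below its value at $\xi$ by at least $\delta|\xi-\zeta|/4$. Hence $\mathcal I$ has norm at most $C/\gamma$. The function $y^0$ consists of transported and once-reflected values of $b_j/d_j$, so it is bounded by $C\|b\|_\infty$. The Neumann series therefore solves (5). Each term vanishes for $\tau<0$, since $\tau$ does not increase along backward paths. ∎

The curves $\tau=\psi_j(\xi)$ with $d_j\ge\delta$ meet only at the origin. They divide the quadrant into *sectors*.

**Lemma 2.** *After increasing $\gamma_0$, the derivatives of $y$ of order at most $r$ are bounded by $C\mathrm e^{\gamma_0(\tau+\delta\xi/2)}$ in each sector.*

*Proof.* Let $\|F\|_{l,\gamma}$ be the weighted essential supremum of the sectorwise derivatives of order at most $l$, for $F$ vanishing when $\tau<0$.

Put $t=\tau-\psi_j(\xi)$. The path in (4) meets the $i$th curve where $(\psi_i-\psi_j)(\zeta)=t$, and it meets $\tau=0$ where $-\psi_j(\zeta)=t$. Each left-hand side vanishes at $\zeta=0$. It is either identically zero, and then gives no crossing, or monotone with slope at least $\delta$ in modulus.

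Consequently, the list of curves crossed is the same throughout a sector, and the crossing points $\zeta_i(t)$ have bounded derivatives up to order $r$. Writing $[F]_i$ for the jumps, including the one at $\tau=0$, we have
$$\partial_\tau I_jF=I_j(\partial_\tau F)+\sum_i\pm\zeta_i'(t)[F]_i(\zeta_i(t)),\qquad \partial_\xi I_jF=F-d_j\partial_\tau I_jF.$$
After $l$ differentiations, the terms outside the integral contain derivatives of $F$ of order at most $l-1$. They are evaluated on the path, where $\tau+\delta\xi/2$ is no larger. The reflected terms are functions of $t$, whose sign is fixed in each sector, and they obey the same bounds. Thus
$$\|\mathcal IAF\|_{l,\gamma}\le \frac C\gamma\|F\|_{l,\gamma}+C\|F\|_{l-1,\gamma},\qquad1\le l\le r.\tag{6}$$
For small $\vartheta$ and large $\gamma$, the operator $\mathcal IA$ is a contraction in the norm $\sum_{l\le r}\vartheta^l\|\cdot\|_{l,\gamma}$. The explicit function $y^0$ has norm at most $C$ there, so $y$ does too. ∎

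It follows that $k$ is bounded in $W^{r,\infty}$ between consecutive *break points* $x_j$, defined for $d_j\ge\delta$ by
$$\psi_j(x_j)+\phi(x_j)=\phi(1).$$
The slope bounds give $x_j\ge\delta/(2B)$, $1-x_j\ge\delta x_j/B$ and $|x_i-x_j|\ge\delta x_j/(2B)$. Every piece of $[0,1]$ therefore has length at least $c_0$.

### 2.2 Accuracy and cost of approximating the trace

Let $N$ be a large power of two, $h=1/N$ and $\xi_l=lh$. The inputs are $Q$ and the values of $a,D,A,b$ at $\xi_0,\dots,\xi_{2N}$. We allow input errors $O(h^{r+1})$ in $a,D$ and $O(h^r)$ in $A,b$, keeping the prescribed zero entries equal to zero.

**Theorem 1.** *Under (H1)–(H2), there is a circuit of size $O(N\log^3N)$, depending only on $N$ and the class, which maps these inputs to $O(N)$ numbers describing a piecewise polynomial $\hat k$. It satisfies $|\hat k|\le C$ and, for every component,*
$$|\hat k_j(\xi)-k_j(\xi)|\le C\epsilon_N$$
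*whenever $\xi$ is farther than $Ch^{r+1}$ from the jumps of $k_j$. In particular, $\|\hat k-k\|_{L^1}\le C\epsilon_N$, and the bound is uniform for continuous components.*

*The map from the inputs and $\xi$ to $\hat k(\xi)$ is realized within $h^r$ by a ReLU network of size $O(N\log^6N)$ and depth $O(\log^5N)$. If the break points are absent or fixed, the network can be taken to be a DeepONet with $O(N)$ trunk functions.*

*Proof.* Fix $\gamma=\gamma_0+1$, and set
$$\ell=\sqrt{8(r+2)\ln N},\qquad \eta=h/\ell,\qquad \Omega=\ell/\eta=N\ell^2.$$

**Step 1: smoothing in $\tau$.** Define $\rho$ by its two-sided Laplace transform
$$\hat\rho(s)=\mathrm e^{\eta^2s^2/2}\sum_{j<r}\frac{(-\eta^2s^2/2)^j}{j!}=1+O(s^{2r}).\tag{7}$$
Then $\rho(t)=\eta^{-1}\rho_1(t/\eta)$, where $\rho_1$ is a fixed polynomial times $\mathrm e^{-t^2/2}$. Convolution with $\rho$ reproduces polynomials of degree less than $r$. The convolution $y_\rho=\rho*y$ in $\tau$ satisfies
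$$y_\rho=\mathcal I(\rho b+Ay_\rho),\qquad \|y_\rho\|_\gamma\le C,\qquad\|\partial_\tau y_\rho\|_\gamma\le C/\eta.$$

Call a node $\xi_l\in[0,1]$ *good* if it is at least $h/\delta$ from $0$, $1$ and all break points. For such a node, let $\tau_l=\phi(1)-\phi(\xi_l)$. The segment $\xi=\xi_l$, $|\tau-\tau_l|<h$ lies in one sector.

Subtract from $y(\cdot,\xi_l)$ its Taylor polynomial of degree $r-1$ at $\tau_l$. By Lemma 2, the part $|t|<h$ of the convolution contributes $O(\eta^r)$. The Gaussian tail contributes $O(\mathrm e^{-\ell^2/8})=O(N^{-r-2})$. Hence
$$|y_\rho(\tau_l,\xi_l)-k(\xi_l)|\le Ch^r\qquad\text{at good nodes.}\tag{8}$$

**Step 2: interpolation of the coefficients.** On each cell of $[0,2]$, replace each coefficient by its interpolant of degree $r$ at $r+1$ neighboring nodes. Leave the coefficients unchanged for $\xi>2$, and mark the new objects with a tilde. The errors are $O(h^r)$ in $A,b$ and $O(h^{r+1})$ in $a,D$.

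Let $\tilde y=\tilde{\mathcal I}(\rho\tilde b+\tilde A\tilde y)$. Subtracting the differential equations gives
$$(1-\tilde{\mathcal I}\tilde A)(\tilde y-y_\rho)=\tilde{\mathcal I}\big[\rho(\tilde b-b)+(\tilde A-A)y_\rho-(\tilde D-D)\partial_\tau y_\rho\big].$$
The first term on the right is the convolution of $\rho$ with an uncoupled solution whose data are $\tilde b-b$, so its norm is $O(h^r)$. The other two have norm $O(h^r+h^{r+1}/\eta)=O(\epsilon_N)$.

Replacing $\tau_l$ by $\tilde\tau_l=\tilde\phi(1)-\tilde\phi(\xi_l)$ changes $y_\rho$ by $O(h^{r+1}/\eta)$. Lemma 1 and (8) now give
$$|\tilde y(\tilde\tau_l,\xi_l)-k(\xi_l)|\le C\epsilon_N\qquad\text{at good nodes.}\tag{9}$$

**Step 3: one ODE per frequency.** Let $|\operatorname{Re}s-\gamma|\le1$. Apply Lemma 1, with weight $\operatorname{Re}s$, to the source $\mathrm e^{s\tau}\tilde b$. The solution is $\mathrm e^{s\tau}Y(s,\xi)$, with $|Y|\le C$ on $[0,2]$. It is holomorphic in $s$ because the Neumann series converges uniformly.

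The augmented vector $Z=\mathrm e^{-s\tilde\phi(\xi)}(Y,1)$ solves
$$\partial_\xi Z=HZ,\qquad H=\begin{pmatrix}\tilde A-s\tilde D&\tilde b\\0&0\end{pmatrix}-s\tilde aI.\tag{10}$$
With $s=\gamma+\mathrm i\omega$, Fourier inversion and uniqueness give
$$\tilde y(\tilde\tau_l,\xi_l)=\frac1{2\pi}\int_{\mathbb R}\mathrm e^{s\tilde\phi(1)}\hat\rho(s)Z(s,\xi_l)\,d\omega,\tag{11}$$
where the last component of the result is discarded.

Write $Z(s,0)=(Qv,v,1)$. The condition $Y_-(s,2)=0$ is a square linear system $G(s)v=g_0(s)$, read off from the transfer matrix of (10) over $[0,2]$.

We claim that $\|G(s)^{-1}\|\le C$. For arbitrary $v$, let $X'=(\tilde A-s\tilde D)X$ with $X(0)=(Qv,v)$. Then $Gv=\mathrm e^{-s\tilde\phi(2)}X_-(2)$. On $\xi\le2$, the function $\mathrm e^{s\tau}X$ satisfies the tilde version of (5), with $y^0$ replaced by the uncoupled solution having the same value of $X_-(2)$. That solution has norm at most $C|X_-(2)|$. The contraction bound gives $|v|\le C|Gv|$, as claimed.

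**Step 4: quadrature and polynomial transfer matrices.** Since $|\hat\rho(s)|\le C\mathrm e^{-\eta^2\omega^2/4}$, restricting (11) to $|\omega|\le\Omega$ costs $O(h^r)$.

The integrand is holomorphic and bounded for $|\operatorname{Im}\omega|\le1$. By Bernstein's estimate [16, Theorem 8.2], polynomials of degree $n_*$ approximate it on $[-\Omega,\Omega]$ within $C\Omega\mathrm e^{-n_*/(2\Omega)}$. The Clenshaw–Curtis rule with nodes $\omega_\nu=\Omega\cos(\pi\nu/n_*)$, $0\le\nu\le n_*$, is exact to that degree. Its weights $W_\nu$ are positive and sum to $2\Omega$. Thus a power of two $n_*$ of order $N\log^2N$ gives quadrature error $O(h^r)$.

Now put $s=\gamma+\mathrm i\Omega(z+z^{-1})/2$ with $|z|=1$. The nodes become the roots of unity $z_\nu=\mathrm e^{\mathrm i\pi\nu/n_*}$.

On the $l$th cell, expand the fundamental matrix of (10) in powers of $(\xi-\xi_{l-1})/h$. Its $j$th coefficient is a Laurent polynomial in $z$ of degree at most $j$. On the complex disc $|\xi-\xi_{l-1}|\le2h$, the interpolants are bounded, so the fundamental matrix is bounded by $\mathrm e^{C(1+h\Omega)}\le N^C$. By Cauchy's estimate, the $j$th coefficient is at most $N^C2^{-j}$.

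Truncating at an order $p=O(\log N)$ gives a Laurent polynomial $P_l(z)$ within $N^{-r-4}$ of the cell transfer matrix. The Taylor coefficients obey a recurrence of length $r+1$, so computing $P_l$ costs $O(p^2)$ operations.

The part of $H$ proportional to $\omega$ is skew-Hermitian. Each exact cell matrix therefore has Euclidean norm at most $\mathrm e^{Ch}$. It follows that all products of consecutive $P_l$ are bounded by $C$ on $|z|=1$ and have error $O(N^{-r-3})$. Since $\Omega=O(N\log N)$, the value (11) equals, up to $O(h^r)$,
$$S_l=\sum_\nu P_l(z_\nu)\cdots P_1(z_\nu)V_\nu,\qquad V_\nu=\frac{W_\nu}{2\pi}\mathrm e^{s_\nu\tilde\phi(1)}\hat\rho(s_\nu)Z(s_\nu,0).\tag{12}$$
Errors $O(N^{-r-3})$ in $Z(s_\nu,0)$ and in the exponential are harmless for the same reason.

**Step 5: evaluating all the sums together.** First form the product of the $P_l$ over every dyadic block of cells, multiplying polynomials by FFT. Each of the $O(\log N)$ levels costs $O(Np\log N)$.

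One FFT of length $2n_*>4Np$ evaluates the full product at all $z_\nu$. This gives $G(s_\nu)$ and $g_0(s_\nu)$ within $O(N^{-r-3})$. By Step 3, the iteration $v\mapsto v+C^{-1}G^*(g_0-Gv)$ reaches the same accuracy in $O(\log N)$ steps. The exponential is computed from $\mathrm e^x\approx(1+x/2^L)^{2^L}$ by $L=O(\log N)$ squarings. Hence all the $V_\nu$ cost $O(n_*\log N)$.

Next define the moments
$$m_{l,i}=\sum_\nu z_\nu^iP_l(z_\nu)\cdots P_1(z_\nu)V_\nu .$$
To the block of cells $l+1,\dots,l+L$ attach the moments $m_{l,i}$ with $|i|\le pL$. For the full block, one FFT produces them.

The left half of a block inherits its moments. If the product over that half is $\sum_{|j|\le pL/2}\Pi_jz^j$, the moments of the right half are
$$m_{l+L/2,i}=\sum_{|j|\le pL/2}\Pi_j\,m_{l,i+j},\qquad |i|\le pL/2.\tag{13}$$
This is a convolution of length $O(pL)$, so each level again costs $O(Np\log N)$. At the leaves we obtain $m_{l,0}=S_l$. The total cost is $O(N\log^3N)$, and by (9), $\operatorname{Re}S_l$ is within $C\epsilon_N$ of $k(\xi_l)$ at every good node.

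**Step 6: reconstruction.** Compute each break point by iterating
$$\xi\mapsto\xi-\frac{\tilde\psi_j(\xi)+\tilde\phi(\xi)-\tilde\phi(1)}{3B},$$
clamped to $[0,1]$. This is a uniform contraction, so $O(\log N)$ steps give error $O(h^{r+1})$. Each step costs $O(N)$, since a primitive is a sum over cells of polynomials in clamped arguments.

For each computed piece, let $\pi_*(\xi)$ be the projection onto that piece shortened by $(r+2+1/\delta)h$ at both ends. Let $\chi_l$ be the grid hat functions. Let $q_l$ be the polynomial of degree $r-1$ that interpolates the computed values at $\xi_l,\dots,\xi_{l+r-1}$. On this piece, use
$$\sum_l\chi_l(\pi_*(\xi))\,q_l(\xi).$$
For $\xi$ within $h$ of the piece, only good nodes of that piece within $O(h)$ of $\xi$ contribute. The expression is therefore within $C\epsilon_N$ of a $W^{r,\infty}$ extension of $k$ from the piece.

Finally, blend adjacent pieces with linear ramps of width $h^{r+1}$. The result is $\hat k$. Within $Ch^{r+1}$ of a break point, its error is at most $C\epsilon_N$ plus the size of the jump. Elsewhere it is at most $C\epsilon_N$.

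**Step 7: the network.** The whole circuit, including evaluation at $\xi$, has depth $O(\log^2N)$. Its intermediate values are bounded by $N^C$; for Laurent coefficients, this follows from the bounds on $|z|=1$. An error $\varepsilon$ at each gate thus produces a total error at most $\varepsilon\exp(C\log^3N)$.

Sums and maxima are exact ReLU operations. By [14, Proposition 3], a product on $[-R,R]^2$ is approximated within $\varepsilon$ by a ReLU network of size and depth $O(\log(R/\varepsilon))$. Choosing $\varepsilon=\exp(-C'\log^3N)$ with $C'$ large gives the stated bounds.

If the break points are absent or fixed, $\hat k$ is a linear combination of $O(N)$ fixed functions of $\xi$ with coefficients $\operatorname{Re}S_l$. Each function takes $O(1)$ operations. Emulating the coefficients and the functions separately gives a DeepONet. ∎

We say that a class of gains is **computable at order $r$** in a given norm if it admits circuits and networks of the sizes in Theorem 1, with error $C\epsilon_N$ in that norm. Accuracy $\epsilon$ then costs $\epsilon^{-1/r}$ times a power of $\log(1/\epsilon)$.

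### 2.3 Tools for the applications

**Change of variables.** The substitution $\tau=\phi(x)-\phi(\xi)$ replaces $\partial_x$ by $a(x)\partial_\tau$ and $\partial_\xi$ by $\partial_\xi-a(\xi)\partial_\tau$. The diagonal of $\mathcal T$ becomes $\tau=0$, and the restriction to $x=1$ becomes (3).

**Extension.** Plant coefficients are given on $[0,1]$. We extend the normal-form coefficients by the reflection
$$F(1+t)=\sum_{i=1}^{r+1}c_iF(1-it),\qquad \sum_ic_i(-i)^l=1\quad(0\le l\le r).$$
A fixed smooth cutoff near $1$ then blends $A,b$ to zero and $a,D$ to their values at $1$. If the cutoff is narrow enough, (H1)–(H2) hold with new constants. Each new grid value is a fixed linear combination of $O(1)$ old ones.

If $d_j+a\le0$ on $[0,1]$ for all $j\in J_-$, backward characteristics stay in $\mathcal T$ until they reach the data. The solution on $\mathcal T$ is then unique and independent of the extension. Otherwise, the extension selects the free data of the design.

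**Lemma 3.** *Suppose a class of gains contains a family $\mathcal K(\theta)$, indexed by the functions $\theta$ in a ball about zero in $W^{r,\infty}$ that are supported in a fixed interval. Suppose also that*
$$\|\mathcal K(\theta)-\mathcal K(0)\|_{L^1}\ge c_0\|\theta\|_{L^1}-C\|\theta\|_\infty^2.$$
*Then every deterministic method using $M$ linear measurements, even adaptively chosen ones, has worst-case $L^1$ error at least $c_0M^{-r}$.*

*Proof.* It suffices to treat large $M$. Take $2M$ disjoint bumps of width comparable to $1/M$ and height $c_0M^{-r}$. Consider their combinations with coefficients in $[-1,1]^{2M}$ that are annihilated by the $M$ functionals used at $\theta=0$.

A vertex of this polytope has at least $M$ coordinates equal to $\pm1$. It gives $\theta$ with $\|\theta\|_{L^1}\ge c_0M^{-r}$ and $\|\theta\|_\infty\le CM^{-r}$. The method returns the same answer for $\theta$ and for $0$, although their gains differ by at least $c_0M^{-r}$. ∎

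When Lemma 3 applies, we call the order $r$ **optimal**. This also bounds network size from below, since a network of size $M$ reads at most $M$ inputs.

For stability we follow [1] and treat the gain error as a boundary perturbation. Solutions are understood in the mild sense.

**Lemma 4.** *Suppose that the exact feedback, perturbed by an additive input $E(t)$, gives for every $T$*
$$\sup_{t\le T}\mathrm e^{\alpha t}\|u(t)\|_\infty\le C_\alpha\Big(\|u(0)\|_\infty+\sup_{t\le T}\mathrm e^{\alpha t}|E(t)|\Big).\tag{14}$$
*If a linear feedback differs from the exact one by at most $\|u\|_\infty/(2C_\alpha)$, its closed loop satisfies $\|u(t)\|_\infty\le2C_\alpha \mathrm e^{-\alpha t}\|u(0)\|_\infty$.*

*Proof.* The map from $E$ to the resulting feedback error is a contraction in the weighted supremum norm. Its fixed point gives the solution. Absorbing the last term of (14) gives the bound. ∎

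A small $L^1$ gain error is enough for this lemma. A Volterra transformation with bounded kernel is boundedly invertible on $L^\infty$, so (14) may be checked on the target system.

## 3 1-D hyperbolic PIDE

Consider
$$u_t=u_x+g(x)u(0,t)+\int_0^xf(x,\xi)u(\xi,t)\,d\xi,\qquad u(1,t)=U(t).\tag{15}$$
We assume that $f(x,\xi)=\sum_{i=1}^R\alpha_i(x)\beta_i(\xi)$, with $R$ fixed and the factors given.

### 3.1 Backstepping feedback law design

The feedback $U=\int_0^1K(1,\xi)u\,d\xi$ produces $w_t=w_x$, $w(1,t)=0$, provided that [17]
$$K_x+K_\xi=\int_\xi^xK(x,\zeta)f(\zeta,\xi)\,d\zeta-f(x,\xi),\qquad K(x,0)=\int_0^xK(x,\zeta)g(\zeta)\,d\zeta-g(x).\tag{16}$$

### 3.2 Accuracy of approximation and stabilization

**Theorem 2.** *Let $g,\alpha_i,\beta_i$ range over the ball of radius $B$ in $W^{r,\infty}$. The gain is computable at order $r$ in $L^\infty$ from point values, by a DeepONet, and this order is optimal. For each $\alpha>0$ and all sufficiently large $N$, the computed gain stabilizes every plant of the class in $L^\infty$ at rate $\alpha$.*

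*Proof.* Put $\alpha_0=g$ and
$$z_i(x,\xi)=\int_\xi^xK(x,\zeta)\alpha_i(\zeta)\,d\zeta-\alpha_i(x).$$
In the variables $(\tau,\xi)$, with $a=1$, equation (16) becomes
$$\partial_\xi K=\sum_{i\ge1}\beta_iz_i,\qquad(\partial_\xi-\partial_\tau)z_i=-\alpha_iK,$$
with $z_i=-\alpha_i$ at $\tau=0$ and $K=z_0$ at $\xi=0$. This is (1)–(2) without break points, so Theorem 1 applies.

For $f=0$ we have $K(1,\xi)=-g(1-\xi)+O(\|g\|_\infty^2)$, so Lemma 3 gives optimality. The transport target satisfies (14) for every $\alpha$, so Lemma 4 gives stability. ∎

Some restriction on $f$ is necessary. When $g=0$,
$$\int_0^1K(1,\xi)\,d\xi=-\iint_{\mathcal T}f+O(\|f\|_\infty^2).$$
Nonnegative bumps of width comparable to $M^{-1/2}$ that avoid $M$ given points change this integral by order $M^{-r/2}$. A general $f\in W^{r,\infty}(\mathcal T)$ therefore requires at least order $\epsilon^{-2/r}$ point samples.

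## 4 Reaction-diffusion equations

### 4.1 Backstepping feedback law design

Fix $c>0$. For $u_t=u_{xx}+\lambda(x)u$, the target $w_t=w_{xx}-cw$ is reached when [18]
$$K_{xx}-K_{\xi\xi}=(\lambda(\xi)+c)K,\qquad K(x,x)=-\tfrac12\theta(x),\qquad\theta(x)=\int_0^x(\lambda+c).\tag{17}$$

**Dirichlet case.** Here $u(0)=0$ and $u(1)=U$. The kernel satisfies $K(x,0)=0$, and $U=\int_0^1K(1,\xi)u\,d\xi$.

**Neumann case.** Here $u_x(0)=0$ and $u_x(1)=U$. The kernel satisfies $K_\xi(x,0)=0$. For fixed $q>0$, the feedback
$$U=(K(1,1)-q)u(1)+\int_0^1(K_x+qK)(1,\xi)u\,d\xi$$
gives $w_x(1)+qw(1)=0$.

**Coupled case.** Consider $u_t=\operatorname{diag}(\kappa_i)u_{xx}+\Lambda(x)u$, with fixed $\kappa_1>\dots>\kappa_n>0$, $u(0)=0$ and $u(1)=U\in\mathbb R^n$. We use first-order kernel equations, as in [19]. For row $i$, put $\nu_j=\sqrt{\kappa_j/\kappa_i}$ and impose
$$\begin{gathered}(\partial_x+\nu_j\partial_\xi)K_{ij}=R_j,\qquad(\partial_x-\nu_j\partial_\xi)R_j=\kappa_i^{-1}\big(K(\Lambda(\xi)+cI)\big)_{ij},\\
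R_j(x,x)=-\frac{(\Lambda(x)+cI)_{ij}}{\kappa_i(1+\nu_j)},\qquad K_{ij}(x,x)=0\ \ (j\ne i),\qquad K_{ij}(x,0)=0\ \ (j\ge i).\end{gathered}\tag{18}$$
Integration by parts gives
$$\partial_x^2\!\int_0^x\!K_{ij}u_j=(1+\nu_j)R_j(x,x)u_j+\int_0^x\!\big[(\partial_x-\nu_j\partial_\xi)R_j\big]u_j+\nu_j^2\!\int_0^x\!K_{ij}u_j''+\nu_j^2K_{ij}(x,0)u_j'(0).$$
The feedback $U=\int_0^1K(1,\xi)u\,d\xi$ therefore yields the cascade
$$\partial_tw_i=\kappa_i\partial_x^2w_i-cw_i+\sum_{j<i}\kappa_jK_{ij}(x,0)\,\partial_xw_j(0,t),\qquad w(0)=w(1)=0.$$

### 4.2 Accuracy of approximation of the gains

**Theorem 3.** *The following gains are computable at order $r$ in $L^\infty$, by DeepONets.*

1. *The scalar Dirichlet gain, from $N$ cell averages of $\lambda$, on the class $\|\lambda+c\|_{W^{r-1,\infty}}\le B$. This order is optimal.*
2. *The Neumann gains $K(1,\cdot)$ and $K_x(1,\cdot)$, from point values, on the class $\|\lambda\|_{W^{r,\infty}}\le B$.*
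3. *The gain of a solution of (18), from point values, on the class $\|\Lambda\|_{W^{r,\infty}}\le B$.*

*Proof.* Take $a=1$ throughout.

(1) As in the theory of singular potentials [20], we work with the primitive $\theta\in W^{r,\infty}$. Its grid values are partial sums of the cell integrals. On $\mathcal T$, consider
$$\begin{aligned}(\partial_\xi-\partial_x)y_1&=-\theta y_2+y_3,&(\partial_\xi+\partial_x)y_2&=-\theta y_1-y_4,\\
(\partial_\xi+\partial_x)y_3&=-\theta y_4-\theta^2y_1,&(\partial_\xi-\partial_x)y_4&=-\theta y_3+\theta^2y_2.\end{aligned}\tag{19}$$
Impose $y_1=\theta$ and $y_4=-\theta^2$ on the diagonal, and $y_2=-y_1$ and $y_3=0$ at $\xi=0$. This is a normal form with $D=\operatorname{diag}(-2,0,0,-2)$ and no break points. By Lemma 2, its solution is Lipschitz.

Differentiating (19) gives, in distributions,
$$(\partial_x^2-\partial_\xi^2)y_1=\theta'y_2,\qquad(\partial_x^2-\partial_\xi^2)y_2=\theta'y_1.$$
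Along the diagonal, $y_2$ starts at $-\theta(0)=0$ and has derivative $-\theta^2+\theta^2=0$. Thus $K=-(y_1+y_2)/2$ satisfies (17) and $K(x,0)=0$. Integration in characteristic coordinates gives the usual Volterra equation, whose solution is unique, so $K$ is the Dirichlet kernel. Theorem 1 applies.

For small $\theta$ supported in $(1/2,1)$, Lemma 1 gives $y=O(\|\theta\|_\infty)$ on $\mathcal T$. Integrating (19) then gives $y_3,y_4=O(\|\theta\|_\infty^2)$ and
$$K(1,\xi)=-\tfrac12\theta\big(\tfrac{1+\xi}2\big)+O(\|\theta\|_\infty^2).$$
Linear measurements of $\lambda+c=\theta'$ are linear measurements of $\theta$, so Lemma 3 proves optimality.

(2) Put $R=K_x+K_\xi$ and $S=K_x-K_\xi$. Then
$$(\partial_x-\partial_\xi)K=S,\qquad(\partial_x-\partial_\xi)R=(\partial_x+\partial_\xi)S=(\lambda+c)K.$$
The data are $K=-\theta/2$ and $R=-(\lambda+c)/2$ on the diagonal, and $S=R$ at $\xi=0$. This is a normal form for $(K,R,S)$ with $D=\operatorname{diag}(-2,-2,0)$. Quadrature gives the grid values of $\theta$ within $O(h^r)$. Apply Theorem 1 and use $K_x=(R+S)/2$.

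(3) System (18) is a normal form with $Q=0$. The entries of $D$ are $1/\nu_j-1$ for $K_{ij}$ and $-1-1/\nu_j$ for $R_j$. The break points $\nu_j$, $j>i$, are fixed.

Only the $R_j$ have nonzero data. Hence $y^0$, and then every term of the Neumann series, is continuous on $\tau\ge0$. The solution is therefore continuous, and by Lemma 2 it is Lipschitz on $\mathcal T$. This justifies the integration by parts above, and Theorem 1 gives the uniform estimate. ∎

With $r=1$, part 1 covers all bounded measurable $\lambda$ and removes the Lipschitz hypothesis of [1]. With $r=2$, it gives size $\epsilon^{-1/2}$, up to logarithms, for Lipschitz $\lambda$.

The full-kernel condition [3, eq. (24)] requires $|2\frac{d}{dx}(K-\hat K)(x,x)|<\epsilon$, which amounts to recovering $\lambda$ within $\epsilon$. By Lemma 3, applied to the identity map, this takes at least $c_0\epsilon^{-1}$ linear measurements on a Lipschitz ball.

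### 4.3 Stabilization under the computed gains

**Theorem 4.** *In each case of Theorem 3, and for all sufficiently large $N$, the computed feedback gives $\|u(t)\|_\infty\le C\mathrm e^{-ct}\|u(0)\|_\infty$ for every plant of the class.*

*Proof.* The feedback error is at most $C\epsilon_N\|u\|_\infty$. For bounded measurable $\lambda$, the transformation to the target remains valid by approximation with smooth coefficients. By Lemma 4, it remains to check (14) with $\alpha=c$.

In the scalar cases, $\mathrm e^{ct}w$ solves the heat equation with Dirichlet or Robin input $\mathrm e^{ct}E$. The maximum principle gives (14).

In the coupled case, let $M$ denote the bracket in (14). We prove by induction on $i$ that, for $t\le T$,
$$\mathrm e^{ct}\|w_i(t)\|_\infty\le CM,\qquad \mathrm e^{ct}|\partial_xw_i(0,t)|\le CM(1+t^{-1/2}).$$
A bounded input at $x=1$ produces a bounded solution with bounded derivative at $x=0$. On $L^\infty$, the Dirichlet heat semigroup has norm at most $C\mathrm e^{-c_0t}$, and its spatial derivative has norm at most $Ct^{-1/2}\mathrm e^{-c_0t}$. The weighted forcing from the components $j<i$ is bounded by $CM(1+t^{-1/2})$, so Duhamel's formula closes the induction. ∎

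## 5 Hyperbolic $n+m$ systems

Consider
$$u_t=\operatorname{diag}(\mu_j(x))u_x+\Sigma(x)u,\qquad u\in\mathbb R^{m+n},\tag{20}$$
with $u_i(1,t)=U_i(t)$ for $i\le m$, and $u_l(0,t)=\sum_{j\le m}q_{lj}u_j(0,t)$ for $l>m$. Here $m,n\ge1$. The class, assumed nonempty, is defined by these conditions:

- The norms of $\mu_j$ in $W^{r+1,\infty}$, of $\Sigma=(\sigma_{ij})$ in $W^{r,\infty}$, and of $(q_{lj})$ are at most $B$.
- $\mu_i-\mu_{i+1}\ge\delta$ for $i<m$, $\mu_m\ge\delta$, and $\mu_l\le-\delta$ for $l>m$.
- $\sigma_{ii}=0$ for $i\le m$, the usual normalization by a diagonal rescaling.

The $2\times2$ plant of [1] corresponds to $m=n=r=1$.

### 5.1 Backstepping feedback law design

Transform the first $m$ components. As in [21, 22], row $i\le m$ of the kernel is required to satisfy
$$\begin{gathered}\mu_i(x)\partial_xK_{ij}+\partial_\xi\big(\mu_j(\xi)K_{ij}\big)=\sum_lK_{il}\sigma_{lj}(\xi),\\
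(\mu_j-\mu_i)(x)K_{ij}(x,x)=\sigma_{ij}(x)\qquad(j\ne i),\\
\mu_j(0)K_{ij}(x,0)+\sum_{l>m}\mu_l(0)K_{il}(x,0)q_{lj}=0\qquad(i\le j\le m).\end{gathered}\tag{21}$$
For $j<i$, denote the left side of the last line by $G_{ij}(x)$. The feedback $U=\int_0^1K(1,\xi)u\,d\xi$ gives
$$\partial_tw_i=\mu_i\partial_xw_i+\sum_{j<i}G_{ij}(x)w_j(0,t),\qquad w_i(1,t)=0.$$
For $m=1$ the kernel is unique. For $m>1$ the entries $j<i$ have free data, which we fix by the extension of Section 2.3.

### 5.2 Accuracy of approximation of gains and kernels

**Theorem 5.** *The gain of this solution of (21) is computable at order $r$ in $L^1$ from point values, and this order is optimal. The error in row $i$ is at most $C\epsilon_N$ pointwise outside $Ch^{r+1}$-neighborhoods of the points $x_{ij}$ defined by*
$$\int_0^{x_{ij}}\frac{d\xi}{\mu_j}=\int_0^1\frac{d\xi}{\mu_i},\qquad i<j\le m.$$
*For $m=1$, the estimate is uniform and the network is a DeepONet.*

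*Proof.* Fix $i$, and put $a=1/\mu_i$ and $y_j=\mu_j(\xi)K_{ij}$. Then (21) is (1)–(2) with $J_+=\{i,\dots,m\}$ and
$$d_j=\frac1{\mu_j}-\frac1{\mu_i},\qquad A_{jl}=\frac{\sigma_{lj}}{\mu_l},\qquad b_j=-\frac{\sigma_{ij}}{\mu_i}.$$
The boundary matrix is $Q_{jl}=-q_{lj}$ for $l>m$ and $Q_{jl}=0$ for $l<i$. After extension, (H1)–(H2) hold, and the break points are the $x_{ij}$. Each reciprocal is computed within $h^{r+1}$ by a geometric series of $O(\log N)$ terms. Theorem 1 gives the upper bounds.

For the lower bound, take constant speeds and $q_{lj}=0$, and let $\sigma_{1,m+1}=\theta$ be the only nonzero coupling. The only nonzero entry in the first row of the kernel is
$$K_{1,m+1}(x,\xi)=-\frac{\theta\big(\beta x+(1-\beta)\xi\big)}{\mu_1-\mu_{m+1}},\qquad \beta=\frac{-\mu_{m+1}}{\mu_1-\mu_{m+1}}.\tag{22}$$
Lemma 3 applies to $\theta$ supported in $(\beta,1)$. ∎

Formula (22) also explains why the full kernel is more expensive: changing the speeds rotates the direction in which it oscillates.

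**Theorem 6.** *Let $m=n=1$, $B\ge2$ and $\delta\le1/2$. For every subspace $V\subset L^2(\mathcal T)$ of dimension $M\ge1$, some plant of the class has*
$$\operatorname{dist}_{L^2}(K_{12},V)\ge c_0M^{-r/2}.$$
*Hence a full-kernel DeepONet of accuracy $\epsilon$, even in $L^2$, needs at least $c_0\epsilon^{-2/r}$ trunk functions.*

*Proof.* Let $L=\lceil\sqrt{2M}\rceil$. For integers $i,j\in(L,2L]$, choose
$$\beta=\frac i{i+j},\qquad\mu_1=2(1-\beta),\qquad\mu_2=-2\beta,\qquad\theta(t)=c_0L^{-r}\cos\big(4\pi(i+j)t\big).$$
These plants belong to the class when $c_0$ is small. By (22), their kernels are
$$K_{12}=-\tfrac12c_0L^{-r}\cos\big(4\pi(ix+j\xi)\big).$$
These $L^2$ functions are orthogonal on the square $[\frac12,1]\times[0,\frac12]\subset\mathcal T$.

Normalize them on this square and project them onto the restriction of $V$. The squared norms of the projections sum to at most $M\le L^2/2$. One of the kernels is therefore at a distance from $V$ of at least $1/\sqrt2$ times its norm on the square. That norm has order $L^{-r}$.

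The outputs of a DeepONet lie in the span of its trunk functions, which gives the last assertion. ∎

The kernel depends continuously on $q_{21}$, so the bound also holds under the restriction $q_{21}\neq0$ of [1]. Its exponent is sharp, since by Lemma 2 piecewise polynomials attain it. Theorem 6 does not cover nonlinear decoders.

### 5.3 Stabilization under the computed gains

**Theorem 7.** *For each $\alpha>0$ and all sufficiently large $N$, the gain of Theorem 5 gives $\|u(t)\|_\infty\le C_\alpha\mathrm e^{-\alpha t}\|u(0)\|_\infty$ for every plant of the class.*

*Proof.* Under the exact feedback, $w_1,\dots,w_m$ vanish in succession by time $m/\delta$. After that, the first $m$ components of $u$ are Volterra transforms of the last $n$. Those $n$ components have zero inflow, travel to the right at speed at least $\delta$, and are coupled only locally or to points on their left. They vanish within a further time $1/\delta$.

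Put $t_F=(m+1)/\delta$. With an additive input $E$, the state at time $t$ depends only on $E$ over the preceding $t_F$ time units, and on $u(0)$ if $t<t_F$. Integration along characteristics and Gronwall's inequality give
$$\|u(t)\|_\infty\le C\Big(\mathbf 1_{\{t<t_F\}}\|u(0)\|_\infty+\sup_{\max(0,t-t_F)\le t'\le t}|E(t')|\Big).$$
This implies (14) for every $\alpha$. The $L^1$ bound of Theorem 5 and Lemma 4 complete the proof. ∎

## 6 Conclusion

For the plants treated here, the backstepping gain can be computed at nearly the cost of reading the coefficients, with no kernel solve and no training. This remains true for coupled hyperbolic systems whose gains have moving discontinuities. For $2\times2$ systems, the size advantage anticipated in [1] is quadratic among DeepONets, up to logarithms.

The method needs kernel equations that are invariant in $x$ after rescaling and have finitely many components. General integral couplings and the $n$-ball are outside its present scope. The results are asymptotic, and numerical work is needed to find the grid size at which the algorithm overtakes existing solvers.
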